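# Non-Blind Strategies in Dense-Time Network Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed network congestion game, players cross a network whose edges are available only at certain dates. They pay for the time spent in each vertex, at a rate that depends on its load. These games were introduced in dense time for blind strategies. Non-blind strategies, which react to the other players, have been analysed in discrete time.

We determine what is decidable about non-blind Nash equilibria in dense time, for closed guards, instantaneous moves and pure non-Zeno strategies. If guards refer to the global date, the equilibrium cost profiles form a finite union of rational polyhedra. For explicitly listed players, the existence of an equilibrium meeting linear cost constraints is in EXPTIME and is PSPACE-hard. The prices of anarchy and stability, when defined, are rational and computable in exponential time. If instead each player has one clock that edges may reset, constrained existence is undecidable, already for 14 players with non-negative affine weights.

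## 1 Introduction

**Network congestion games** [Ros73] describe selfish agents who share a network and pay for each resource according to its number of users. Their Nash equilibria can be far from what cooperation would achieve. The *price of anarchy* [KP99] and the *price of stability* [ADK+04] quantify this loss, by comparing the worst and the best equilibrium with the social optimum.

**Timed network games.** Avni, Guha and Kupferman [AGK17] added dense time to this model. Edges are crossed instantly, at dates allowed by their guards, and players pay for waiting in vertices. The same authors later allowed guards on resettable clocks [AGK18]. In both papers strategies are *blind*: each player commits to a timed path. Equilibria then exist, and social optima and best responses are computable, even with resets.

**Non-blind strategies.** A player who watches the network can react to the others, and can punish them. Bertrand et al. [BMSS20] studied such strategies in untimed networks. Goeminne, Markey and Sankur [GMS22] brought them to timed networks. They showed that non-blind equilibria can be cheaper than all blind ones, and decided in exponential space whether an equilibrium meets given cost constraints. Their method unfolds the game into a finite one, and so needs integer dates. To our knowledge, decidability was open in both dense-time models.

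**Our contributions.** We settle both cases, for closed guards, instantaneous moves and pure non-Zeno strategies. With guards on the global date and listed players, constrained existence is decidable in exponential time, and the prices of anarchy and stability can be computed exactly (Theorem 1). With a single resettable clock per player and non-negative weights, constrained existence is undecidable (Theorem 2).

Discretizing time does not give the positive result. A best equilibrium may not exist, and approaching the best cost may take unboundedly many moves (Proposition 3). Our algorithm rests on the fact that, between two guard bounds, only polynomially many moves are irreversible. This lets us compute exactly which punishments can be enforced. The remaining, reversible moves behave like the transitions of a continuous Petri net, whose tokens measure how far each player is from wanting to deviate.

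We also prove PSPACE-hardness. The exact complexity, between PSPACE and EXPTIME, remains open.

**Related works.** Describing equilibrium outcomes through punishments is classical, and we follow [BMSS20, GMS22] in doing so. The constraints that appear near a deadline recall finitely repeated games [BK87]. Our non-Zeno condition is the receptiveness condition for timed games [AH97, dAF+03].

Zero-sum priced timed games are solvable when they are acyclic [ABM04] or have one clock [BLMR06], and value functions with exponentially many pieces already occur there [FIS20]. Those results concern a single cost, whereas an equilibrium constrains every player's cost at every date. To handle this we adapt the reachability criterion and algorithm of Fraca and Haddad for continuous Petri nets [FH15]; see also [ATW12, BOS23] on multi-mode systems.

Our PSPACE-hardness gadget is in the style of pursuit games [GR95]. The undecidability proof borrows two ideas: letting an opponent test a simulation [BBR05, BBM06], and turning one-sided errors into exact steps through a conserved sum [Sch10].

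## 2 Preliminaries

### 2.1 Timed network congestion games in dense time

**Timed network game.** A *timed network* is a finite directed graph $(V,E)$ with weights and guards. The weight $w(v)$ of a vertex is a non-decreasing function from loads to $\mathbb N=\{0,1,\dots\}$. The guard of an edge is a finite union of closed intervals of $\mathbb R_{\ge0}$ with integer or infinite bounds. The edge is *enabled* at the dates in its guard. We write $[d]$ for $[d,d]$.

A *timed network game* (TNG) adds $n\ge2$ players, each with a source and a target. We assume that each player can reach their target when starting at date $0$. Players are listed, weights are given as tables, and numbers are written in binary.

The *position* of a player is a vertex together with a flag, which is set once they have visited their target. Edges lift to positions in the obvious way. A *configuration* $c$ gives the position of every player. We let $\mathrm{rate}_i(c)=0$ if the flag of Player $i$ is set. Otherwise $\mathrm{rate}_i(c)=w(v)(k)$, where $v$ is the vertex of Player $i$ and $k$ is the number of players in $v$.

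**Concurrent game.** In configuration $c$ at date $d$, every player chooses one of the following actions:

- take a given outgoing edge at a real date $d'\ge d$ at which it is enabled;
- *idle* at a real date $d'\ge d$, that is, stay in place;
- $\bot$, that is, propose nothing.

The round ends at the least proposed date. The players who proposed that date are *selected*, and their actions are performed simultaneously. If all choose $\bot$, the configuration stays as it is forever. Histories record all actions. A play is *non-Zeno* if it has finitely many rounds before any date. The cost of Player $i$ is the integral of $\mathrm{rate}_i$ over time, or $+\infty$ if their flag is never set.

**Strategies.** A strategy maps histories to actions. It is *admissible* if, in every play consistent with it, its owner is selected finitely often before any date. The outcome of an admissible profile is non-Zeno. Conversely, every non-Zeno play consistent with the strategies of the other players is the outcome of an admissible strategy of Player $i$: follow that play, and choose $\bot$ off it.

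**Social optima and Nash equilibria.** A *Nash equilibrium* (NE) is an admissible profile in which no player can lower their cost by switching to another admissible strategy. Costs in an NE are finite. The *social welfare* $\mathrm{SW}$ of a play is the sum of the costs, and the *social optimum* is its infimum over non-Zeno plays. The price of anarchy (resp. stability) is the supremum (resp. infimum) of $\mathrm{SW}$ over NEs, divided by the social optimum. Both are defined when an NE exists and the optimum is positive.

*Remark.* These are the rules of [GMS22] with real dates, idling and zero delays. Zero delays are allowed in [AGK18]; without them even a lone player may have no optimal strategy. As in [GMS22], players stay in the network after reaching their target. Making them leave only changes the rates, and does not affect our algorithm.

### 2.2 Studied problems

**Problem 1 (Constrained existence of a Nash equilibrium).** Given a TNG and finitely many rational linear inequalities, strict or not, is there an NE whose cost profile satisfies them?

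**Problem 2 (Constrained price of anarchy and stability).** Given a TNG in which these prices are defined, and $x\in\mathbb Q$, is the price of anarchy (resp. stability) at most $x$?

**Theorem 1.** *For TNGs as defined above:*

1. *The cost profiles of NEs form a finite union of rational polyhedra, not necessarily closed.*
2. *Problem 1 is in EXPTIME. The prices of anarchy and stability, when defined, are rational and computable in exponential time.*
3. *Problems 1 and 2 are PSPACE-hard, even for acyclic networks.*

**Theorem 2.** *If each player has one resettable clock (Section 5), Problem 1 is undecidable. This holds for 14 players, weights among $k\mapsto0$, $k\mapsto1$ and $k\mapsto k-1$, and the single constraint $\mathrm{SW}\ge16$.*

## 3 Computation of Nash equilibria

We begin with the reason why no finite unfolding captures the equilibria.

**Proposition 3.** *There is a symmetric three-player TNG with social optimum $13$ that has an NE with $\mathrm{SW}=13+\varepsilon$ for every $\varepsilon\in(0,1)$. Any NE whose outcome splits $[0,1]$ into $k$ intervals of constant configuration has $\mathrm{SW}\ge13+5^{-k}$.*

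Let $T$ exceed the largest finite guard bound by $1$. The enabled edges no longer change from date $T$ on. Let $\Lambda$ be the largest rate.

### 3.1 Characterization of outcomes of Nash equilibria

Fix Player $i$ and call the others the *coalition*. We write a configuration as $(x,y)$, where $x$ is the position of Player $i$.

A joint strategy of the coalition is admissible if, in every play consistent with it, its members are selected finitely often before any date. It splits into admissible individual strategies: each member switches to $\bot$ forever if another member departs from it. It *guarantees* $r$ if Player $i$ pays at least $r$ in every non-Zeno play consistent with it. Define

$$Z_i(c)=\{(t,r)\in[0,T]\times\mathbb R \mid \text{some admissible joint strategy from }(c,t)\text{ guarantees }r\}.$$

We work with these sets rather than with values, because exact equilibria depend on whether an optimal punishment exists. Every pair with $r\le0$ belongs to $Z_i(c)$. If a strategy guarantees $r$, and a history consistent with it costs $z$ and ends in $(c',t')$ with $t'\le T$, then $(t',r-z)\in Z_i(c')$.

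**Lemma 4.** *Let $(t,r)\in Z_i(x,y)$, and consider reachability along edges enabled at $t$.*

1. *If $r'\le r$, then $(t,r')\in Z_i(x,y)$.*
2. *If $x'$ is reachable from $x$, then $(t,r)\in Z_i(x',y)$.*
3. *If $y$ is reachable from $y'$, player by player, then $(t,r)\in Z_i(x,y')$.*

A *plan* is a finite sequence $(c_0,d_0),\dots,(c_m,d_m)$ with non-decreasing dates. It starts in the initial configuration at date $0$ and ends at date $T$ with all flags set. Each $c_{k+1}$ is obtained from $c_k$ by moving at most one player along an edge enabled at $d_{k+1}$. Let $u_i(t)$ be the cost that Player $i$ pays after date $t$. The plan is *stable* if

$$(t,u_i(t))\in Z_i(c_k)\qquad\text{for all }i,\text{ all }k<m\text{ and all }t\in[d_k,d_{k+1}].$$

**Theorem 5.** *The cost profiles of NEs are exactly those of stable plans.*

### 3.2 Computation of punishments

Consider the dates $0$ and $T$ and all finite guard bounds. The *phases* are these dates and the open intervals between consecutive ones. The set of enabled edges is constant on a phase. Since guards are closed, these edges are also enabled on its closure.

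A *class* of a phase is a product of strongly connected components, one for each player, of the graphs of positions formed by these edges. We write it $(K,C)$, where $K$ is the component of Player $i$. We write $K'<K$ if $K'\ne K$ is reachable from $K$, and similarly $C'<C$.

By Lemma 4, the sets $Z_i(c)$ for $c$ in a class $S$ agree on the closure of the phase. We denote them by $Z_i(S)$. A descending chain of classes has at most $2n|V|$ elements. Let $D$ be $2n|V|$ times the number of phases.

**Lemma 6.** *Let $(K,C)$ be a class of a phase $I$.*

1. *Let $I=\{T\}$. Then $(T,r)\in Z_i(K,C)$ if and only if $r\le0$ or no flagged position is reachable from $K$.*
2. *Let $I=(a,b)$ and $t\in I$. Put*
$$\rho=\max_{y\in C}\min_{x\in K}\mathrm{rate}_i(x,y),\qquad p(\theta)=(\theta,\;r-\rho(\theta-t)).$$
*Then $(t,r)\in Z_i(K,C)$ if and only if some $\tau\in[t,b]$ satisfies both of the following:*
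   - *(i) $p(\theta)\in Z_i(K',C)$ for all $K'<K$ and all $\theta\in[t,\tau)$;*
   - *(ii) either $\tau<b$ and $p(\tau)\in Z_i(K,C')$ for some $C'<C$, or $\tau=b$ and $p(b)\in Z_i(K,C)$.*
3. *Let $I=\{a\}$ with $a<T$. Then $(a,r)\in Z_i(K,C)$ if and only if $(a,r)\in Z_i(K,C')$ for some $C'<C$, or both of the following hold:*
   - *(i) $(a,r)\in Z_i(K',C)$ for all $K'<K$;*
   - *(ii) there is $y\in C$ such that, for every $x\in K$ and all small enough $\delta>0$, we have $(a+\delta,\;r-\delta\,\mathrm{rate}_i(x,y))\in Z_i(x,y)$.*

Each set is thus described by lower classes of the same phase and by the next phase. This recursion has depth at most $D$, and each level refines the relevant dates by a bounded factor.

For an integer $N$, the *slots* are the *grid dates* $k/N\in[0,T]$ and the open intervals between consecutive grid dates.

**Proposition 7.** *There is an integer $N$ with polynomially many bits such that the following holds for all $i$, all $c$ and all slots $J$. Over $J$, the set $Z_i(c)$ contains every $r$, or is defined by $r\le\ell(t)$, or is defined by $r<\ell(t)$, where $\ell$ is a rational affine function. These descriptions are computable in exponential time.*

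In the first case we use the bound $r\le\Lambda T+1$, which every plan satisfies.

### 3.3 Deciding constrained existence

**Reversible moves.** Consider finitely many *modes* $c$, each with a vector $m_c\in\mathbb Q^n$, and a set $Q$ of *strict* coordinates. A *schedule* is a finite sequence of modes with positive durations. It moves a point of $\mathbb R^n$ with velocity $m_c$ while mode $c$ is in use. It is *safe* if all coordinates stay non-negative, and those in $Q$ are positive except possibly at the first and last instants.

Mode $c$ is *allowed* at a set $P$ of coordinates if $m_c(i)\ge0$ for all $i\notin P$, with strict inequality when $i\in Q$. Given a set $U$ of modes, consider the sequences $c_1,c_2,\dots$ in $U$ in which each $c_j$ is allowed at

$$P\cup\{i\mid m_{c_l}(i)>0\text{ for some }l<j\}.$$

Let $\mathrm{Fwd}(P,U)$ be the set of modes that occur in such a sequence. A single sequence, found greedily, contains them all. The set $\mathrm{Fwd}(P,U)$ is monotone in $P$ and $U$. Define $\mathrm{Bwd}(P,U)$ in the same way from the vectors $-m_c$.

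The next lemma is the criterion of [FH15], extended to strict coordinates.

**Lemma 8.** *Let $s,s'\ge0$ and $s'=s+\sum_c\mu_cm_c$, where $\mu\ge0$ has support $U$. There is a safe schedule from $s$ that spends total time $\mu_c$ in each mode $c$ if and only if*
$$\mathrm{Fwd}(\mathrm{supp}\,s,U)=U=\mathrm{Bwd}(\mathrm{supp}\,s',U).\tag{1}$$

**Skeletons.** Cut a plan into *stages*, starting a new one whenever the phase or the class changes. There are at most $D$ stages, and they have the following properties:

- the first has phase $\{0\}$, and its class contains the initial configuration;
- the last has phase $\{T\}$, and all flags are set in its class;
- two consecutive stages either have the same phase and classes linked by one move of one player, or have consecutive phases and intersecting classes.

A *skeleton* is a sequence of at most $D$ pairs (phase, class) with these properties, together with the slot in which each stage ends. These slots must be non-decreasing, and each must lie in the closures of the phases of its stage and of the next one. There are exponentially many skeletons.

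Fix a skeleton, and cut its stages at the grid dates into *segments*. The slots containing the ends of each segment are then known. For each segment $e$, with class $S_e$, and each $c\in S_e$, a variable $\mu_{e,c}\ge0$ gives the time spent in $c$ during $e$. The dates of the ends of segments, and the values of $u_i$ there, are linear in $\mu$.

Call $e$ *proper* if it is not reduced to a grid date. It then lies in the closure of one open slot. Let $\ell_{e,i}$ be the bound defining $Z_i(S_e)$ over that slot, and call $s_i(t)=\ell_{e,i}(t)-u_i(t)$ the *slack* of Player $i$. Let $\Pi$ be the polyhedron defined by these conditions:

- (a) each end of a segment lies in its slot;
- (b) $(t,u_i(t))\in Z_i(S_e)$ at both ends $t$ of each segment $e$, for all $i$;
- (c) all slacks are non-negative at both ends of each proper segment.

In a proper segment $e$, the slack vector has velocity $m_c(i)=\mathrm{slope}(\ell_{e,i})+\mathrm{rate}_i(c)$ in configuration $c$. Declare $i$ strict if the bound $\ell_{e,i}$ is strict. A point of $\Pi$ is *good* if (1) holds in every proper segment.

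**Proposition 9.** *The cost profiles of NEs are exactly those of the good points of all skeletons. Problem 1 is in EXPTIME.*

*Proof.* A stable plan satisfies (a) and (b), and satisfies (c) by continuity. It induces a safe schedule in each proper segment, so it gives a good point by Lemma 8.

Conversely, given a good point, concatenate the schedules provided by Lemma 8. Link successive configurations by zero-delay moves inside their class, and link successive classes as the skeleton prescribes. The sets $Z_i$ depend only on the class, so the resulting plan is stable. This follows from safety inside segments and from (b) at their ends. Theorem 5 now gives the first claim.

For the second claim, enumerate the skeletons. For each of them, add the input constraints to $\Pi$ and repeat the following steps.

1. If $\Pi$ is empty, discard the skeleton.
2. The durations $\mu_{e,c}$ and the slacks at the ends of segments are affine functions that are non-negative on $\Pi$. For each of them that is positive somewhere on $\Pi$, find a witness by linear programming. Average these witnesses with any point of $\Pi$. This gives $\mu^*\in\Pi$ at which all supports are maximal.
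3. If $\mu^*$ is good, accept.
4. Otherwise, some segment $e$ has a mode $c$ with $\mu^*_{e,c}>0$ that is missing from $\mathrm{Fwd}$ or $\mathrm{Bwd}$. Add the equation $\mu_{e,c}=0$ to $\Pi$.

By monotonicity of $\mathrm{Fwd}$ and $\mathrm{Bwd}$, every good point of $\Pi$ satisfies the equation added in step 4. So no good point is lost. Each iteration removes a variable, and all linear programs have exponential size. ∎

Goodness depends only on supports, and the points of $\Pi$ with given supports form a rational polyhedron. Taking linear images proves item 1 of Theorem 1.

## 4 Social optimality and prices of anarchy and stability

**Social optimum.** A play with finite costs can be cut at date $T$ and completed at that date for free. Its simultaneous moves can be performed one by one. Hence the social optimum is the infimum of $\mathrm{SW}$ over plans. For each skeleton, this infimum is the value of a linear program with constraints (a) only.

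**Prices of anarchy and stability.** Run the loop of Proposition 9 without input constraints, and suppose that it accepts with $\Pi$ and $\mu^*$. For $\mu\in\Pi$ and $0<\varepsilon\le1$, the point $(1-\varepsilon)\mu+\varepsilon\mu^*$ has the same supports as $\mu^*$, so it is good.

The good points are therefore dense in the final $\Pi$, which contains all of them. The infimum and supremum of $\mathrm{SW}$ over good points are thus values of linear programs. Ranging over all skeletons proves item 2 of Theorem 1.

Item 3 is the following statement.

**Proposition 10.** *In acyclic TNGs, Problem 1 is PSPACE-hard, and so is deciding whether the price of anarchy, or the price of stability, equals $1$.*

## 5 Networks with one resettable clock

We now take the one-clock case of the networks of [AGK18]. Each player has a private clock, initially $0$. A guard constrains the clock of the player who takes the edge, and an edge may reset that clock. Everything else is as in Section 2. Without resets, this is the model of Theorem 1.

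The proof of Theorem 2 uses a *watcher*, who may either pay $16$ or enter a test vertex for $16$ time units. In a test vertex, the watcher pays for the time that the other players spend there with them.

The other players store real numbers in the dates at which they reset their clocks. They can make a test cost $16$ exactly when one stored number is at least the average of certain others. Storing each number along with its opposite turns these inequalities into equations, which suffice to simulate a two-counter machine. Appendix C gives the construction.

## A Proofs of Section 3

Several strategies below select coalition members a bounded number of times and then switch to an admissible strategy. Such strategies are admissible.

### A.1 Proof of Lemma 4

Item 1 is immediate. For item 2, it suffices to treat one edge $x\to x'$. Let $\sigma$ guarantee $r$ from $((x,y),t)$.

Starting from $((x',y),t)$, the coalition maintains a virtual history from $((x,y),t)$ that is consistent with $\sigma$. The virtual and real timed configurations differ only by one *pending* move of Player $i$, initially $x\to x'$. While a move is pending, the coalition extends the virtual history by a round in which Player $i$ makes that move at date $t$. There are two cases.

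- No member is selected in this virtual round. Then the two timed configurations now coincide.
- Some member is selected. The coalition then plays the same actions in the real game, so the real round also ends at $t$. If Player $i$ moves in it, that move becomes the pending one. Otherwise the two timed configurations coincide.

The second case occurs finitely often, because $\sigma$ is admissible. From then on, the coalition follows $\sigma$ on the virtual history. The real and virtual plays have the same cost, and the new strategy is admissible.

For item 3, the coalition walks from $y'$ to $y$ at date $t$. Player $i$ is then at a position reachable from $x$, and item 2 applies. ∎

### A.2 Proof of Theorem 5

*From equilibria to plans.* Let $(c_k,d_k)_k$ be the outcome of an NE, and define $u_i$ along it. If there is no round after $(c_k,d_k)$, put $d_{k+1}=\infty$.

Suppose that Player $i$ follows this outcome up to $(c_k,d_k)$ and then idles at a date $t\in[d_k,d_{k+1}]$ with $t\le T$. After that round the others' strategies guarantee $u_i(t)$, since otherwise Player $i$ has a profitable deviation.

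For $t<d_{k+1}$, this gives $(t,u_i(t))\in Z_i(c_k)$. For $t=d_{k+1}$, it gives the same membership for the configuration in which Player $i$ is placed as in $c_k$ and the others as in $c_{k+1}$. By Lemma 4, the membership then holds for every configuration in which each player is placed as in $c_k$ or as in $c_{k+1}$. So the simultaneous moves of a round can be performed one by one without breaking stability.

Let $c$ be the configuration just before date $T$. We have shown that $(T,u_i(T))\in Z_i(c)$. Costs are finite, so every player can reach a flagged position from $c$ at date $T$ itself, at no cost. Hence $u_i(T)=0$. Replacing the rest of the play by these moves gives a stable plan with the same costs.

*From plans to equilibria.* Take a stable plan. In round $k+1$, all players propose date $d_{k+1}$ and move or idle as planned. After the plan they play $\bot$.

Suppose that Player $i$ alone is the first to depart from this, in round $k+1$. Since $n\ge2$, that round ends at some date $t\in[d_k,d_{k+1}]$. The resulting configuration $c'$ is obtained by at most one move of Player $i$, either from $c_k$ or, when $t=d_{k+1}$, from $c_{k+1}$. Stability and Lemma 4 give $(t,u_i(t))\in Z_i(c')$. The others switch to a strategy that guarantees $u_i(t)$, so the deviation is not profitable.

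In all remaining cases players choose $\bot$ forever. The resulting profile is an admissible NE with the costs of the plan. ∎

### A.3 Proof of Lemma 6

*Item 1.* If a flagged position is reachable, Player $i$ walks there at date $T$ and pays $0$. Otherwise they pay $+\infty$.

*Item 2, sufficiency.* By (ii) and Lemma 4, $p(\tau)\in Z_i(K,C)$. We may therefore assume $\tau>t$. At date $t$, the coalition walks inside $C$ to some $y$ attaining $\rho$. It then keeps proposing to idle at $\tau$. While Player $i$ stays in $K$, they pay at rate at least $\rho$.

If they leave $K$ at a date $\theta<\tau$, then (i) provides a strategy that guarantees the rest. Otherwise, in a non-Zeno play, a round ends at $\tau$ with Player $i$ in $K$ or one move away from it. Then $p(\tau)\in Z_i(K,C)$ and Lemma 4 provide such a strategy.

*Item 2, necessity.* Let $\sigma$ guarantee $r$. For each $y\in C$, fix $x(y)\in K$ minimizing $\mathrm{rate}_i(\cdot,y)$. Player $i$ behaves as follows when the coalition is at $y$. If they are not at $x(y)$, they walk towards it inside $K$, with zero delay, along a shortest path. If they are at $x(y)$, they propose to idle at $b$.

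Stop at the first round after which the coalition is outside $C$ or the date is $b$, and let $\tau$ be its date. This takes finitely many rounds, because members are selected finitely often up to date $b$ and each walk is finite. Up to $\tau$, Player $i$ pays at rate at most $\rho$.

If $\tau<b$, the coalition is in some $C'<C$, and (ii) follows. If $\tau=b$, Player $i$ idled in the last round. Then (ii) follows by undoing the coalition's last move with item 3 of Lemma 4.

For $\theta\in[t,\tau)$, some round starts no later than $\theta$ and ends after $\theta$. In that round Player $i$ could have idled at $\theta$. Hence $p(\theta)\in Z_i(K,C)$, and Lemma 4 gives (i).

*Item 3, sufficiency.* The first alternative suffices by Lemma 4. In the second, the coalition walks to $y$ at date $a$. While Player $i$ is at some $x\in K$, it proposes to idle at $a+\delta_x$, where $\delta_x$ is such that (ii) holds for all $\delta\le\delta_x$.

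If Player $i$ leaves $K$ at date $a$, we use (i). Otherwise a round ends at some date $a+\delta$ with $0<\delta\le\delta_x$, and we use (ii) and Lemma 4.

*Item 3, necessity.* Condition (i) follows from Lemma 4. Let $\sigma$ guarantee $r$. Consider the histories consistent with $\sigma$ in which the date remains $a$ and Player $i$ remains in $K$. If the coalition leaves $C$ in one of them, the first alternative holds.

Otherwise, one of these histories, say $h$, has no extension of the same kind in which a member is selected again. If there were no such $h$, we could build a play that selects members infinitely often at date $a$.

Let $y$ be the position of the coalition after $h$. Player $i$ can walk to any $x\in K$ while the coalition stays at $y$. At that point no member proposes date $a$. So Player $i$ can idle at $a+\delta$ for any small enough $\delta>0$, which gives (ii). ∎

### A.4 Proof of Proposition 7

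Let $R$ consist of $0$ and all values of the weights. Let $\Delta$ be the product of the positive differences between elements of $R$. It has polynomially many bits.

For an integer $M\ge1$, let $\mathcal L_M$ be the family of lines $t=k/M$ and $r+\rho t=k/M$, for $k\in\mathbb Z$ and $\rho\in R$. Two points are in the same *face* of $\mathcal L_M$ if, for each line, they are both on it or both on the same side of it. A set is *$M$-regular* if it is a union of faces. Two non-parallel lines of $\mathcal L_M$ meet at a point whose coordinates are multiples of $1/(M\Delta)$.

**Claim.** Let $p$ and $p'$ lie in the same face of $\mathcal L_{M\Delta}$, and let $\rho\in R$. There is an increasing bijection $f$ of $[0,\infty)$ such that, for all $\lambda\ge0$, the points $p+\lambda(1,-\rho)$ and $p'+f(\lambda)(1,-\rho)$ lie in the same face of $\mathcal L_M$.

To prove the claim, first note that the two rays have the same position relative to each line of slope $-\rho$ in $\mathcal L_M$. Any other line $L\in\mathcal L_M$ contains $p+\lambda_L(1,-\rho)$ for a unique real $\lambda_L$. The sign of $\lambda_L$ is determined by the position of $p$ relative to $L$.

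For two such lines $L$ and $L'$, consider the sign of $\lambda_L-\lambda_{L'}$. It does not depend on $p$ if they are parallel. Otherwise it is determined by the position of $p$ relative to the line of slope $-\rho$ through $L\cap L'$, and that line belongs to $\mathcal L_{M\Delta}$. So both rays cross the same lines in the same order. Match the crossings and interpolate linearly to obtain $f$.

Now consider Lemma 6. Item 1 gives a $1$-regular set, and $I\times\mathbb R$ is $1$-regular for every phase $I$. Item 2 says that a ray reaches one set while staying in another until then. Item 3 is a Boolean combination of memberships and of statements that a ray lies in a set just after its origin.

By the claim, both operations turn $M$-regular sets into $M\Delta$-regular sets. The recursion has depth at most $D$, so every $Z_i(c)$ is $\Delta^D$-regular.

Put $N=\Delta^{D+1}$. No two lines of $\mathcal L_{\Delta^D}$ cross above an open slot, so the non-vertical lines are totally ordered over each slot. The set $Z_i(c)$ is a union of faces, is downward closed in $r$, and contains all $r\le0$. It therefore has one of the three stated forms.

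For $r>\Lambda T$, membership in $Z_i(c)$ just says that Player $i$ can no longer reach a flagged position. So only the box $[0,T]\times[0,\Lambda T+1]$ needs to be computed. It meets exponentially many lines, hence exponentially many faces. We evaluate the recursion at one rational point of each face, for each player, phase and class. Each evaluation follows rays through exponentially many faces. ∎

### A.5 Proof of Lemma 8

Suppose that a safe schedule exists, and list its modes by first use. When $c$ is first used, any coordinate that was initially zero and has not been increased is still zero. Safety forces $m_c$ to be non-negative there, and positive if the coordinate is strict. Thus $\mathrm{Fwd}(\mathrm{supp}\,s,U)=U$. Reversing time gives the other equality.

Conversely, assume (1) with $U\ne\emptyset$. From $s$, use the modes of $U$ once each, in an order witnessing the first equality. Run each mode $c$ for a positive time below $\mu_c/2$, short enough that positive coordinates stay positive. Strict coordinates are positive from just after the start. We reach a point $z$ with support

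$$P^+=\mathrm{supp}\,s\cup\{i\mid m_c(i)>0\text{ for some }c\in U\}.$$

The same construction, run backwards from $s'$, gives a point $z'$ with support

$$P^-=\mathrm{supp}\,s'\cup\{i\mid m_c(i)<0\text{ for some }c\in U\}.$$

Let $i\notin P^+$. Then $s_i=0$ and $m_c(i)\le0$ for all $c\in U$. Each mode was allowed when it was used, so in fact $m_c(i)=0$ for all $c\in U$. Hence $s'_i=0$ and $i\notin P^-$. By symmetry $P^+=P^-$, and this set contains $Q$.

The unused durations lead from $z$ to $z'$. Spend them in $k$ identical blocks. The trajectory stays within $O(1/k)$ of the segment $[z,z']$, on which all coordinates in $P^+$ are positive. The other coordinates stay at zero. For large $k$, the whole schedule is safe. ∎

### A.6 Proof of Proposition 3

Take a source $A$ with weight $k\mapsto4k-3$, a vertex $B$ with weight $k\mapsto2k+2$, and a target. The edges $A\to B$ and $B\to A$ have guard $[0,1]$. The edge from $A$ to the target has guard $[1]$. The rates are as follows.

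| Players in $A$ | Rates | Sum |
|---|---|---|
| 3 | $9,9,9$ | $27$ |
| 2 | $5,5,4$ | $14$ |
| 1 | $1,6,6$ | $13$ |
| 0 | $8,8,8$ | $24$ |

The social optimum is thus $13$. On the phase $(0,1)$ we have

$$\rho=\max\{\min(9,4),\ \min(5,6),\ \min(1,8)\}=5.$$

By Lemma 6, a plan is stable if and only if $u_i(t)\le5(1-t)$ for all $i$ and all $t\in[0,1]$.

On $[1-\varepsilon,1]$, keep two players in $A$, and let each player spend $\varepsilon/3$ alone in $B$. All rates are at most $5$, and $u_i(1-\varepsilon)=5\varepsilon-\varepsilon/3$. On $[0,1-\varepsilon]$, let the players take equal turns alone in $A$, in cycles of length at most $\varepsilon/3$. Over a full cycle, each pays at average rate $13/3$. Over part of a cycle, each pays at most $\varepsilon/3$ more than they would at rate $5$. The plan is therefore stable, and $\mathrm{SW}=13+\varepsilon$.

Now take an NE with $k$ intervals. The proof of Theorem 5 shows that its outcome satisfies $u_i(t)\le5(1-t)$. Let $\eta$ be the total time in $[0,1]$ during which the sum of the rates is not $13$. Then $\mathrm{SW}\ge13+\eta$.

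If the sum is $13$ on an interval $[t,t']$, a player in $B$ gives $6(t'-t)+(1-t')\le5(1-t)$. Equivalently, $1-t\le5(1-t')$. Every other interval has length at most $\eta$. Working backwards from date $1$, we obtain $1\le\eta(1+5+\dots+5^{k-1})\le5^k\eta$. ∎

## B Proofs of Section 4

**Proof of Proposition 10.** Let $\Psi$ be a quantified Boolean formula with variables $z_1,\dots,z_m$, in this order, and a matrix in conjunctive normal form. Put $F=3m+1$ and let $\beta\in\{1,3\}$.

There are Players $0,\dots,m+1$, with sources $s_j$ and a common target $\mathrm{tgt}$. We use a vertex $e_\gamma$ for each clause $\gamma$ of the matrix, and for each literal of a universal variable, seen as a unit clause. In the table, $1\le j\le m$ and $\ell\in\{z_j,\neg z_j\}$.

| Edge | Only available date |
|---|---|
| $s_0\to r_0$ | $0$ |
| $s_0\to\mathrm{tgt}$ (the *direct* edge) | $F+2+\beta$ |
| $s_j\to\mathrm{tgt}$ | $1$ |
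| $r_{j-1}\to a_\ell$ | $3j-2$ |
| $s_j\to\ell$ | $3j-1$ |
| $a_\ell\to r_j$, and $a_\ell\to e_\ell$ if $z_j$ is universal | $3j$ |
| $r_m\to e_\gamma$, for $\gamma$ in the matrix | $3m$ |
| $\ell\to e_\gamma$, for $\ell\in\gamma$ | $F$ |
| $e_\gamma\to g$ and $s_{m+1}\to g$ | $F+1$ |
| $g\to\mathrm{tgt}$ | $F+2$ |

Each $e_\gamma$ has weight $k\mapsto k$. The vertex $g$ has weight $1$ at load $1$ and weight $\beta$ at higher loads. All other weights are $1$.

In any NE, Players $1,\dots,m$ leave at date $1$, and Player $m+1$ passes through $g$. If Player $0$ goes through $r_0$, then $\mathrm{SW}=m+2F+2+2\beta$, and such an NE always exists. If Player $0$ takes the direct edge, then $\mathrm{SW}=m+2F+4+\beta$. The smaller of these two numbers is the social optimum. We claim that an NE using the direct edge exists if and only if $\Psi$ is true.

Suppose that $\Psi$ is true and that Player $0$ deviates to $r_0$. Players $1,\dots,m$ then do not leave at date $1$. For universal $z_j$, Player $j$ copies the literal chosen by Player $0$. For existential $z_j$, Player $j$ follows a winning strategy for $\Psi$. Whichever $e_\gamma$ Player $0$ enters, another player can join them at date $F$. As Player $m+1$ is later in $g$, Player $0$ pays at least $F+2+\beta$ and gains nothing. No other player can improve, so we have an NE.

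Suppose that $\Psi$ is false, and fix any strategies of the others. Player $0$ goes to $r_0$ and follows a winning strategy for the universal variables. They read each existential value from the choice of the corresponding player, and pick it arbitrarily if no choice is made.

If some Player $j$ fails to copy a universal literal $\ell$, Player $0$ goes to $e_\ell$. Otherwise Player $0$ goes to a falsified clause. Nobody can join them there, so they pay at most $F+1+\beta$. The direct edge is therefore not a best response, and the claim follows.

For $\beta=1$, the price of anarchy is $1$ if and only if $\Psi$ is false. For $\beta=3$, the price of stability is $1$ if and only if $\Psi$ is true. The latter is also equivalent to the existence of an NE with $\mathrm{SW}\le m+2F+7$. ∎

## C Proofs of Section 5

We prove Theorem 2. Take a deterministic two-counter machine whose counters start at $0$. Each transition increments a counter, checks that it is zero, or checks that it is positive and decrements it. Whether such a machine has an infinite run is undecidable [Min67].

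**Encoding.** Counter values $k_1,k_2$ are represented by reals $v_0,v_1,v_2\in(0,1]$ with $v_j=2^{-k_j}v_0$. An extra transition $\mathit{init}$ sets all three to $1$ and leads to the initial state. Incrementing counter $j$ halves $v_j$. Decrementing it halves $v_0$ and $v_{3-j}$. Counter $j$ is zero if and only if $v_j\ge v_0$, and positive if and only if $v_j\le v_0/2$.

**Players.** There are a *watcher*, a *controller* and twelve *registers*. The registers form two banks $\pi\in\{1,2\}$. Each bank has one register for each $j\in\{0,1,2\}$ and each sign. The players have distinct sources and a common target. All but the watcher have an unguarded edge from their source to the target. Weights are $0$ unless stated otherwise.

*Period $k$* is the interval $[40k,40k+40]$, and $\lambda=t-40k$ is the *local time*. In period $k\ge1$, the bank $\pi\equiv k \pmod 2$ is *new* and the other bank is *old*.

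A register of bank $\pi$ has an edge from its source to a private home vertex, with guard $[40\pi-1,40\pi+1]$. Its home has a self-loop with guard $[78,82]$. Both edges reset the clock. If the register resets at date $40k+\varphi$, with $k\equiv\pi \pmod 2$ and $|\varphi|\le3$, we call $\varphi$ its *offset* in periods $k$ and $k+1$. After this reset, its clock shows $\lambda-\varphi$ in period $k$ and $40+\lambda-\varphi$ in period $k+1$, until the next reset.

The controller has a vertex $(\delta,\pi)$ for each transition $\delta$ and each bank $\pi$. It has an edge from its source to $(\mathit{init},1)$. It also has an edge from $(\delta,\pi)$ to $(\delta',3-\pi)$ whenever $\delta'$ starts in the state where $\delta$ ends. These edges have guard $[40]$ and reset the clock.

**Constraints.** Write $\hat v_j^\pm$ for the offsets of bank $\pi$, and $v_j^\pm$ for those of the other bank. The vertex $(\delta,\pi)$ has the following constraints.

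- For each $j$: $\;0\ge(\hat v_j^++\hat v_j^-)/2$.
- If $\delta=\mathit{init}$, for each $j$: $\;\hat v_j^+\ge1$ and $\hat v_j^-\ge-1$.
- If $\delta\ne\mathit{init}$, for each $j$ and each sign: $\;\hat v_j^\pm\ge(v_j^\pm+0)/2$ if $\delta$ halves $v_j$, and $\hat v_j^\pm\ge v_j^\pm$ otherwise.
- If $\delta$ checks that counter $j$ is zero: $\;v_j^+\ge v_0^+$.
- If $\delta$ decrements counter $j$: $\;v_j^-\ge(v_0^-+0)/2$.

Suppose that $\delta=\mathit{init}$, or that the old offsets are $\pm v_j$ for a valid encoding. Then the constraints hold if and only if $\delta$ is applicable and the new offsets are plus and minus the updated values. Indeed, the two lower bounds on $\hat v_j^+$ and $\hat v_j^-$ sum to zero, so the first constraint forces equality in both.

Each constraint has the form

$$\varphi_a\ge\frac1{|B|}\sum_{b\in B}\varphi_b,\qquad |B|\in\{1,2\}.$$

Its *participants*, namely $a$ and the members of $B$, are distinct players. A constant $\kappa$ is represented by the controller, which has offset $\kappa$ for this constraint.

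Put $\omega=8(|B|-1)$, so that $|B|(16-\omega)=16$. The *window* of $a$ is $[4,10]$. The window of each $b\in B$ is $[10+\omega,34]$.

**Tests.** There is one test for each constraint of each vertex $(\delta,\pi)$, and one further test called *alive*. Each test consists of 14 identical vertices with weight $k\mapsto k-1$. Their only outgoing edge leads to the target and has guard $[16]$. The edges into each of these vertices are as follows.

- The watcher has an unguarded edge from its source, which resets its clock.
- From its source and from each vertex $(\delta,\pi)$, the controller has an edge with guard $[0,40]$ to every test that does not belong to that vertex. To the tests of that vertex, the guard is $[0,5]\cup[33,40]$.
- A participant with window $W$ can also enter. For a register of bank $\pi$, the edge starts at its home and has guard $W$. For a register of the other bank, the guard is $W+40$. For the controller representing $\kappa$, the interval $W+\kappa$ is added to its guard from $(\delta,\pi)$.

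So, in a period where the controller is at $(\delta,\pi)$, a participant with offset $\varphi$ may use its window exactly when $\lambda-\varphi\in W$.

Finally, the watcher has an unguarded resetting edge to a vertex *safe* of weight $1$. That vertex leads to the target with guard $[16]$.

The watcher pays $16$ by going through *safe*. By going through a test vertex, it pays the total time that the others spend there during its stay of $16$ time units. All other players pay $0$ in any NE. It remains to show that an NE in which the watcher pays at least $16$ exists if and only if the machine has an infinite run.

**If the run is infinite.** On the equilibrium path, the watcher goes to *safe* at date $0$, and the others then go to the target. As long as the watcher stays in its source, the others simulate the run exactly. All offsets then lie in $[-1,1]$, so the guards on resets are met. If the watcher enters a test vertex, each other player stops simulating and joins it there as early as its guard allows. These strategies are admissible.

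The controller can enter at once, which already costs the watcher $16$, unless the test belongs to its current vertex and $5<\lambda<33$. In that case, if $\lambda\le10+\varphi_a$, then $a$ enters at once.

Otherwise each $b\in B$ enters after a wait of at most $\max(0,\ \omega+\varphi_b-\varphi_a)$. The constraint holds, so for $|B|=1$ this wait is $0$. For $|B|=2$ the two waits sum to at most $16$, and the watcher pays at least $32-16$. Hence no deviation costs less than $16$, and we have the required NE.

**If such an NE exists.** The strategies of the others then guarantee $16$. Consider the play in which the watcher always chooses $\bot$ against them. It is non-Zeno. Each of the 13 other players enters at most one test vertex, so every test has a copy that is never entered.

The watcher can enter such a copy at any date at which no round of this play ends. A player who has already left for a test vertex or for the target cannot join it there.

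We show by induction on $k\ge1$ that three things happen in period $k$. By the remark on constraints, they imply that the offsets are exact, and hence lie in $[-1,1]$.

1. *The controller moves to a vertex $(\delta_k,\pi)$ at date $40k$.* Otherwise it can never again enter *alive*, and the watcher could pay $0$ there.

2. *Every new register has an offset in $[-3,3]$.* Its previous offset, if any, lies in $[-1,1]$, so the guards allow its next reset only within distance $3$ of $40k$. If it misses that reset, it can enter no test afterwards. The watcher then enters the test of the corresponding constraint $0\ge(\hat v_j^++\hat v_j^-)/2$, just after local time $10$. The controller cannot come before local time $33$. The only other possible visitor cannot come before local time $15$. So the watcher would pay less than $16$.

3. *All constraints of $(\delta_k,\pi)$ hold.* Suppose that one fails. The watcher enters its test at local time $10+\varphi_a+\eta$, for a small $\eta>0$. Its stay lies within the local times $(7,30)$. During that stay no participant can reset its clock, and the controller cannot use $[0,5]\cup[33,40]$. The window of $a$ has closed, and each $b\in B$ must wait until local time $10+\omega+\varphi_b$. The watcher thus pays at most
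$$\sum_{b\in B}(16-\omega+\varphi_a-\varphi_b+\eta)=16+\sum_{b\in B}(\varphi_a-\varphi_b)+|B|\eta.$$
This is less than $16$ for small $\eta$, a contradiction.

Therefore $\delta_2,\delta_3,\dots$ is an infinite run of the machine. ∎
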